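# Restoring Tail-Class Distributions by Distributionally Robust Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In long-tailed recognition, the empirical distribution of a rare class is far from its true Class-Conditional Distribution (CCD). Distributionally Robust Augmentation (DRA) trains a model to tolerate this shift by generating worst-case examples. We ask how far those examples are from the true CCD. For overlapping classes in dimension $m\ge4$ and unrestricted classifiers, we prove that the equilibrium examples can be polynomially closer to it than the training data. Suppose the largest class has $N_1$ instances and the smallest has at least $N_1^{3/4}$. Under mild regularity, class-aware multipliers bring the Wasserstein shift of every class down to $N_1^{-1/m}$, up to a factor $(\log N_1)^{1/m}$. This is the shift of a fully balanced dataset. Both design choices of DRA are necessary: a common multiplier improves the shift by at most a constant factor, and the number of examples per tail instance must grow with the imbalance ratio.

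## 1 Introduction

Long-tailed data pose two difficulties. The label distribution is imbalanced, which re-balancing corrects (Menon et al., 2020). In addition, a class with $N_j$ instances in $\mathbb R^m$ has an empirical CCD at Wasserstein distance about $N_j^{-1/m}$ from the true one. Li et al. (2024) isolate this *CCD shift* with an oracle, *removing shift sampling*, which draws every class from a balanced dataset. The oracle improves accuracy considerably.

Since the oracle is unavailable in practice, they propose DRA. It modifies the Wasserstein robust method WRM (Sinha et al., 2017) in two ways. Each class has its own transport multiplier, and each instance produces several examples. They present DRA as an alternative to recovering the tail distribution, a goal they doubt head-to-tail transfer can reach.

Nevertheless, DRA produces a dataset, and that dataset has a CCD shift of its own. **Is it larger or smaller than the shift of the original data?** One expects it to be larger, because the examples are chosen by an adversary who never sees the true CCD. The usual analysis only bounds it by the original shift plus the distance the adversary moves.

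We show that it can be as small as the shift of the oracle. Table 1 summarizes the results.

Table 1: Order of the largest class-wise $W_1$ shift for class sizes $N_1\ge\dots\ge N_L\ge N_1^{3/4}$, under Assumption 1 with $\alpha=1/3$. Upper and lower bounds match, in the last two rows up to $(\log N_1)^{1/m}$.

| Data | Shift |
|---|---|
| Original long-tailed data | $N_L^{-1/m}$ |
| Oracle with $N_1$ instances per class | $N_1^{-1/m}$ |
| Best common multiplier (WRM) | $N_L^{-1/m}$ |
| Best class-aware multipliers (DRA) | $N_1^{-1/m}$ |
| The same, with $s$ sampled examples per instance | $\min\{sN_L,N_1\}^{-1/m}$ |

The contributions are the following.

- We describe every equilibrium of DRA with cross-entropy loss. All classes share the same augmented points, and each point mixes one instance from every class.
- We bound the shift of the augmented data. With a large enough head class, the rate beats the minimax rate of all estimators that use only the tail class's own instances.
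- We prove lower bounds for a common multiplier and for few examples. They separate DRA from WRM by a polynomial factor.

## 2 Related Works

### 2.1 Distributionally robust optimization

The guarantees of Mohajerin Esfahani & Kuhn (2018) and Li et al. (2024) rest on a Wasserstein ball large enough to contain the true distribution. For the worst-case distribution, this argument gives a shift of order $N_j^{-1/m}$ at best. We know of no earlier bound below that order.

### 2.2 Adversarial training with unrestricted classifiers

García Trillos, Jacobs & Kim (2023) identify optimal multiclass attacks with generalized barycenters. Closest to our setting, García Trillos & García Trillos (2025) treat cross-entropy. They obtain a dual problem, a KL-penalized barycenter problem, and a $c$-transform formula for the classifier. Our Proposition 3 specializes this duality to class-wise quadratic costs. For the linear loss and a fixed cost, Kim & Kwon (2026) show that empirical optimal attacks converge to population optimal attacks. Our target is the unattacked CCD, and our multipliers grow with the sample.

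### 2.3 Estimation in Wasserstein distance

Niles-Weed & Berthet (2022) determine minimax rates for smooth densities and resample their estimators to make them discrete. Burger et al. (2012) use a transport cost as the data term in density estimation. Our proof borrows the weak Euler–Lagrange equation with quadratic remainder from Jordan et al. (1998). It also borrows the replacement of a matching problem by a linear elliptic equation from Ambrosio et al. (2019) and Goldman et al. (2021). Here all input measures are discrete, and the linearization is a coupled system with one length scale per class.

## 3 Class-Conditional Distribution Shift of Augmented Data

### 3.1 Problem setup

There are $L\ge2$ classes with sizes $N_1\ge\dots\ge N_L\ge2$. Instances are independent. Those of class $j$ have law $P_j$ and empirical distribution $\hat P_j$.

**Assumption 1.** Each $P_j$ has a density $p_j$ on $\Omega=[0,1]^m$, $m\ge4$, with $A^{-1}\le p_j\le A$. The sum $p=\sum_jp_j$ is $\alpha$-Hölder with constant $A$, for some $\alpha\in(0,1/3]$. The balanced posteriors $\eta_j=p_j/p$ are $A$-Lipschitz.

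Thus the classes overlap and differ regularly, while their common factor may be rough. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $m,L,A,\alpha$.

A classifier is any Borel map $q$ from $\mathbb R^m$ to the probability simplex. For multipliers $\lambda_1\ge\dots\ge\lambda_L>0$, the DRA objective (Li et al., 2024, Eq. 6) with cross-entropy loss is

$$F(q)=\frac1L\sum_j\mathbb E_{x\sim\hat P_j}\sup_{z\in\mathbb R^m}\big\{-\log q_j(z)-\lambda_j|z-x|^2\big\}.\tag{1}$$

### 3.2 Quantifying the shift after augmentation

DRA alternates between generating examples and fitting them. We study the exact fixed points of this process.

**Definition 2.** An *equilibrium* consists of a classifier $q$ and probability laws $\pi_j$ of pairs $(z,x)$, with marginals $Q_j$ and $\hat P_j$, such that:

1. for $\pi_j$-almost every $(z,x)$, the point $z$ attains the supremum in (1);
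2. $q$ minimizes $\sum_j\int-\log q_j\,dQ_j$. Equivalently, $Q_j=q_jG$ for all $j$, where $G=\sum_jQ_j$.

These are the saddle points of (1). We call $Q_j$ the *augmented CCD* and measure its shift by $W_1(Q_j,P_j)$. By Kantorovich–Rubinstein duality, this is the largest gap between augmented risk and test risk over 1-Lipschitz losses. Proposition 1 of Li et al. (2024) bounds the same gap for the original data.

### 3.3 Structure of the augmented data

**Proposition 3.** *An equilibrium exists. In every equilibrium, $Q_1,\dots,Q_L$ are mutually absolutely continuous. For $G$-almost every $z$ and every $j$, the law $\pi_j$ pairs $z$ with a single instance $x_j(z)$, and*

$$z=\frac{\sum_j\lambda_jq_j(z)\,x_j(z)}{\sum_j\lambda_jq_j(z)}.\tag{2}$$

The proof is in Appendix A.1.

**Exact DRA is a form of head-to-tail transfer.** By (2), every example is a Mixup-type combination (Zhang et al., 2017) of one instance per class. Every head instance must be used, so each class receives at least $N_1$ distinct examples. In particular, some instance of class $j$ has at least $N_1/N_j$ inner maximizers. On imbalanced data, the inner problems therefore cannot all be strongly concave at an equilibrium.

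## 4 Distributionally Robust Augmentation Removes CCD Shift

### 4.1 A bound for class-aware multipliers

Let $\mathrm{Shift}$ denote the supremum of $\max_jW_1(Q_j,P_j)$ over all equilibria. The proof bounds it by a measurable function of the sample.

**Theorem 4.** *Under Assumption 1, with $S=\max_{j\ge2}\lambda_jN_j^{-2/m}$,*

$$\mathbb E\,\mathrm{Shift}\lesssim\Big(\frac{\log N_1}{N_1}\Big)^{1/m}+\frac1{\sqrt{\lambda_1}}+\frac1{\lambda_L}+\frac S{\sqrt{\lambda_L}}+\Big(\frac S{\lambda_L}\Big)^{(1+\alpha)/2}.$$

Substitution gives two tuning rules, neither of which needs $\alpha$.

**Corollary 5.** *(i) If $\lambda_j=N_j^{4/(3m)}$ for $j\ge2$ and $\lambda_1\ge N_1^{2/m}$, then*

$$\mathbb E\,\mathrm{Shift}\lesssim(\log N_1/N_1)^{1/m}+N_L^{-(1+\alpha)/m}.$$

*The first term dominates whenever $N_L\ge N_1^{1/(1+\alpha)}$.*

*(ii) If $\lambda_j=SN_j^{2/m}$ for all $j$, with $S=\max\{(N_L/N_1)^{1/m},N_L^{-2/(3m)}\}$, the same bound holds with the additional term $(N_1N_L)^{-1/(2m)}$.*

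Rule (ii) has exactly the form $\lambda_j\propto N_j^\beta$ used by Li et al. (2024). It gives a polynomial gain under any polynomial imbalance. Rule (i) departs from that form only for the largest class, and has that form when $L=2$ and $N_1>N_2$.

### 4.2 Why the adversary restores the distribution

An optimal classifier is slightly more confident near each tail instance. The adversary therefore spreads the instance's mass into the surrounding gaps. Equation (2) allows this only where head examples are present, and a large $\lambda_1$ keeps those examples close to the head sample.

The proof in Appendix A.3 makes this precise. Moving the mass acts approximately as one implicit diffusion step of length $\lambda_j^{-1/2}$. The bias is of order $1/\lambda_j$, and the main linearization error is of order $\sqrt{\lambda_j}N_j^{-2/m}$. Balancing them gives the exponent $4/3$.

### 4.3 Discussion with prior works

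**Relation to estimation from the tail alone.** Consider densities bounded below in a Besov ball of smoothness $t$ on $\Omega$. Every estimator from $n$ observations has worst-case expected $W_1$ error of order at least $n^{-(1+t)/(m+2t)}$ (Niles-Weed & Berthet, 2022, Theorem 3).

For $A$ large enough, Assumption 1 includes the models in which all classes share one such $\alpha$-Hölder density. Hence no method using only the instances of class $L$ beats $N_L^{-(1+\alpha)/(m+2\alpha)}$. For $N_1\ge N_L^2$, DRA attains the strictly faster rate $N_L^{-(1+\alpha)/m}$.

**Optimality in dimension four.** Let the other classes be uniform and let $p_L$ range over Lipschitz densities. The same theorem gives the lower bound $N_L^{-2/(m+2)}$ for every procedure, whichever classes it uses. For $m=4$, $\alpha=1/3$ and $N_1\ge N_L^2$, DRA attains it.

## 5 Ablation Analysis

Li et al. (2024) test their two design choices experimentally. We prove that each is needed for the gain in Corollary 5. The proofs are in Appendices A.4 and A.5.

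### 5.1 Class-aware multipliers

**Theorem 6.** *Under Assumption 1, fix $j$ and let $N_j$ exceed a constant. With probability at least $0.99$, simultaneously for all multipliers $\lambda_1\ge\dots\ge\lambda_L>0$ and all equilibria,*

$$W_1(Q_j,P_j)\gtrsim(\lambda_j/\lambda_1)^2N_j^{-1/m}.$$

A common multiplier thus leaves a shift of order at least $N_L^{-1/m}$. This holds even with data-dependent tuning and infinitely many examples per instance. The reason is that each tail instance attracts the head examples around it, which opens empty corridors between the resulting clusters. A very large common multiplier attains this order, since it leaves the data almost unchanged.

Taking $j=1$ shows that no choice of multipliers improves on $N_1^{-1/m}$. Corollary 5(i) is therefore sharp up to its logarithm when $N_L\ge N_1^{1/(1+\alpha)}$.

### 5.2 The number of augmentation examples

**Proposition 7.** *Any distribution supported on at most $s$ examples per instance of class $j$ has shift $\gtrsim(sN_j)^{-1/m}$. Conversely, draw $s$ independent examples from $\pi_j(\cdot\mid x)$ for each instance $x$, and let $Q_j^{(s)}$ be their empirical distribution. Conditionally on the data,*

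$$W_1(Q_j,P_j)\le\mathbb E\,W_1(Q_j^{(s)},P_j)\le W_1(Q_j,P_j)+C(sN_j)^{-1/m}.$$

Reaching the oracle order therefore requires $s\gtrsim N_1/N_j$. This many examples suffice to preserve the bound of Corollary 5.

## 6 Conclusion

For overlapping classes, exact DRA restores the tail distributions, and over a polynomial range of imbalance it does so essentially as well as a balanced dataset. The results concern exact equilibria with unrestricted classifiers. They do not cover gradient training of a fixed network or classes with disjoint supports. For $m>4$, we do not know whether the threshold $N_1^{3/4}$ can be lowered. We also leave open whether a single power rule reaches the oracle order for general $L$.

## A Proofs and More Theoretical Analysis

A function on $\mathbb R^m$ is *symmetric* if it is invariant under reflection in the faces of $\Omega$. We extend $p$, $\eta_j$ and test functions symmetrically. We write $[\cdot]_\alpha$ for the Hölder seminorm and $H_\tau=e^{\tau\Delta}$ for the heat semigroup. Instances are almost surely distinct, and we assume so.

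**Lemma 8** (Known results).

(a) *(García Trillos & Slepčev, 2015, Theorem 1.1) With probability $1-O(1/N_1)$, $W_\infty(\hat P_1,P_1)\lesssim(\log N_1/N_1)^{1/m}$. Hence this bound also holds in expectation.*

(b) *(Peyre, 2018, Theorem 1) For probability measures on a flat torus, $W_2(\mu,\nu)\le2\sup\{\int v\,d(\mu-\nu):\int|\nabla v|^2d\mu\le1\}$.*

(c) *(Stein, 1970, Chapter V) The operator $(1-\Delta)^{-1}$ is convolution with a radial probability density that has finite first moment and integrable gradient. It is bounded from $C^\alpha(\mathbb R^m)$ to $C^{2,\alpha}(\mathbb R^m)$.*

(d) *(Sobolev inequality) For Lipschitz $\zeta$, $\|\zeta\|_{L^{m/(m-1)}(\Omega)}\lesssim\int_\Omega(|\zeta|+|\nabla\zeta|)$.*

### A.1 Proof of Proposition 3

Given weights $a_x\ge0$, put $k_x(z)=a_xe^{-\lambda_j|z-x|^2}$ for each instance $x$ of class $j$. Let $g_j$ be the maximum of $k_x$ over that class.

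*Existence.* Maximize $\sum_jN_j^{-1}\sum_{x\text{ in class }j}\log a_x$ subject to $\sum_jk_{x_j}(z)\le1$ for all $z\in\Omega$ and all choices of one instance $x_j$ per class. Projection onto $\Omega$ extends these constraints to all $z\in\mathbb R^m$. They have the form $\langle a,\gamma\rangle\le1$, with $\gamma$ in a compact set. They imply $a_x\le1$, so a maximizer exists, and it is positive.

The active vectors $\gamma$ form a compact subset of the hyperplane $\langle a,\cdot\rangle=1$, so they generate a closed convex cone. This cone contains the gradient $\gamma^*=(1/(N_ja_x))_x$. Otherwise some direction $d$ has $\langle d,\gamma^*\rangle>0$ and $\langle d,\gamma\rangle\le0$ for all active $\gamma$. For small $t>0$, the direction $d-ta$ then increases the objective and strictly decreases every active constraint. By compactness, this contradicts optimality.

Write $\gamma^*=\sum_lt_l\gamma_l$ as a finite positive combination of active vectors, with points $z_l$ and instances $x_{l,j}$. Define

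$$\pi_j=\sum_lt_l\,k_{x_{l,j}}(z_l)\,\delta_{(z_l,x_{l,j})},\qquad q_j=g_j\Big/\sum_ig_i.$$

Each instance receives mass $a_x\gamma_x^*=1/N_j$. Since the constraints are active, $k_{x_{l,j}}(z_l)=g_j(z_l)=q_j(z_l)$, which gives condition 2. Condition 1 follows because $q_j\ge k_x$ everywhere.

*Structure.* Given any equilibrium, set $a_x=\inf_zq_j(z)e^{\lambda_j|z-x|^2}\le1$. Then $g_j\le q_j$, and condition 1 says that $k_x(z)=q_j(z)$ holds $\pi_j$-almost everywhere.

By condition 2, $q_j>0$ holds $Q_j$-almost everywhere, so every $a_x$ is positive. Thus $q_j>0$ everywhere, and each $Q_j$ is equivalent to $G$. It follows that $G$ is concentrated on the closed set

$$\Gamma=\Big\{z:\sum_jg_j(z)=1\Big\},$$

on which $g=q$.

Fix $z\in\Gamma$ and choose instances $x_j$ with $k_{x_j}(z)=g_j(z)$. The smooth function $\sum_jk_{x_j}\le1$ is maximal at $z$, so $\sum_j\lambda_jg_j(z)(z-x_j)=0$. This is (2), and it gives $\Gamma\subset\Omega$. Changing one $x_j$ would violate this identity, so the choice $x_j=x_j(z)$ is unique. □

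We keep this notation and record two consequences. Direct differentiation gives

$$|\nabla k_x|\le\sqrt{\lambda_j},\qquad\nabla^2k_x\succeq-2\lambda_jI.\tag{3}$$

Hence $g_j$ is $\sqrt{\lambda_j}$-Lipschitz and $g_j+\lambda_j|\cdot|^2$ is convex. By uniqueness of $x_j(z)$, the function $g_j$ is smooth near each point of $\Gamma$. Also, $a_x\le1$, $Q_j=g_jG$ and $G(\Gamma)=L$ give

$$\lambda_j|z-x_j(z)|^2\le\log\frac1{g_j(z)},\qquad d_j^2:=\int|z-x_j(z)|^2\,dQ_j\le\frac L{\lambda_j}.\tag{4}$$

### A.2 Three analytic lemmas

**Lemma 9** (Sampling). *Let $\mu_n$ be the empirical distribution of $n$ independent points of $\Omega$ with average law $\mu$, and let $h=n^{-1/m}$. With suprema over symmetric functions, and for every $\tau\ge0$,*

$$\mathbb E\sup_{\mathrm{Lip}\,v\le1}\int H_\tau v\,d(\mu_n-\mu)\lesssim\min\{h,h^2/\sqrt\tau\},\qquad\mathbb E\sup_{[\nabla\chi]_\alpha\le1}\int\chi\,d(\mu_n-\mu)\lesssim h^{1+\alpha}.$$

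*If $\mu$ has density at least $1/A$, then also $\mathbb EW_2^2(\mu_n,\mu)\lesssim h^2$.*

*Proof.* This is the standard heat-smoothing argument. Let $(\phi_k)_{k\in\mathbb N_0^m}$ be the orthonormal cosine basis of $L^2(\Omega)$. By Cauchy–Schwarz, $\int H_\tau v\,d(\mu_n-\mu)\le D_\tau\|\nabla v\|_{L^2(\Omega)}$, where

$$D_\tau^2=\sum_{k\ne0}\frac{e^{-2\pi^2|k|^2\tau}}{\pi^2|k|^2}\Big(\int\phi_k\,d(\mu_n-\mu)\Big)^2,\qquad\mathbb ED_\tau^2\lesssim h^m\tau^{1-m/2}.$$

Since $m\ge4$, we get $\mathbb ED_\tau\lesssim h^2/\sqrt\tau$ for $\tau\ge h^2$. For $\tau<h^2$, use $\|H_\tau v-H_{h^2}v\|_\infty\lesssim h$. This proves the first bound.

For the second, put $\tau_l=2^lh^2$. Up to an additive constant,

$$\chi=(\chi-H_{\tau_0}\chi)+\sum_{l\ge0}H_{\tau_l}(\chi-H_{\tau_l}\chi).$$

The first term is uniformly $O(h^{1+\alpha})$, and $\mathrm{Lip}(\chi-H_\tau\chi)\lesssim\tau^{\alpha/2}$. By the first bound, the series contributes $O(\sum_lh^2\tau_l^{(\alpha-1)/2})=O(h^{1+\alpha})$.

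For the last claim, reflect both measures onto the torus $\mathbb R^m/2\mathbb Z^m$. Smoothing by $H_{h^2}$ moves each by $O(h)$ in $W_2$ and preserves the lower density bound. By Lemma 8(b), the smoothed measures are at distance $O(D_{h^2})$. Folding back onto $\Omega$ does not increase distances. □

Put $b_j=(2\lambda_j)^{-1/2}$, $b=b_L=\max_jb_j$, and $R_j=(1-b_j^2\Delta)^{-1}$. Theorem 4 is trivial when $b$ exceeds a constant. Until the end of Appendix A.3, we therefore assume that $b$ is at most a sufficiently small constant.

**Lemma 10** (Weighted resolvent). *There is a linear operator $T_j$ on symmetric Lipschitz functions with the following properties. If $\mathrm{Lip}\,v\le1$, $f=T_jv$ and $u=f-v$, then*

$$-b_j^2\int_\Omega p\,\nabla f\cdot\nabla e=\int_\Omega p\,u\,e\quad\text{for every Lipschitz }e\text{ on }\Omega.\tag{5}$$

*The difference $\chi=T_jv-R_jv$ is symmetric and satisfies*

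$$\|\chi\|_\infty\lesssim b_j^{1+\alpha},\qquad\|\nabla\chi\|_\infty\lesssim b_j^\alpha,\qquad[\nabla\chi]_\alpha\lesssim1.\tag{6}$$

*Consequently,*

$$\|u\|_\infty\lesssim b_j,\qquad\mathrm{Lip}\,u+\|\nabla f\|_\infty\lesssim1,\qquad|\nabla f(z)-\nabla f(y)|\lesssim\frac{|z-y|}{b_j}+|z-y|^\alpha.\tag{7}$$

*Proof.* Let $f_0=R_jv$ and $u_0=f_0-v=b_j^2\Delta f_0$. Lemma 8(c) gives $\|\nabla f_0\|_\infty\le1$, $\mathrm{Lip}(\nabla f_0)\lesssim1/b_j$, $\|u_0\|_\infty\lesssim b_j$ and $\mathrm{Lip}\,u_0\le2$.

Use the scaled norms $|w|_0=\|w\|_\infty+b_j^\alpha[w]_\alpha$ and $|w|_1=\|w\|_\infty+b_j|\nabla w|_0$. The first is submultiplicative, and $|w|_0\lesssim|w|_1$. We have $|u_0|_0+|b_j\nabla f_0|_0\lesssim b_j$. Rescaling Lemma 8(c) gives

$$|R_jw|_1+|b_j\nabla R_jw|_1\lesssim|w|_0.$$

Set $\bar p=H_{b_j^2}p$, $\vartheta=p/\bar p-1$ and $B=b_j(1+\vartheta)\nabla\log\bar p$. The Hölder bound on $p$ gives $\|p-\bar p\|_\infty\lesssim b_j^\alpha$ and $\|\nabla^i\bar p\|_\infty\lesssim b_j^{\alpha-i}$ for $i=1,2$. Hence $|\vartheta|_0+|B|_0\lesssim b_j^\alpha$.

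On symmetric $C^{1,\alpha}$ functions, consider the affine map

$$\chi\mapsto R_j\Big[b_j^2\,\mathrm{div}\big(\vartheta\nabla(f_0+\chi)\big)+b_jB\cdot\nabla(f_0+\chi)-\vartheta(u_0+\chi)\Big].$$

In the norm $|\cdot|_1$, its linear part is $O(b_j^\alpha)$ and its constant part is $O(b_j^{1+\alpha})$. For small $b$ it has a unique fixed point, which is linear in $v$ and satisfies (6).

For $f=f_0+\chi$, the fixed-point equation reads

$$b_j^2\,\mathrm{div}((1+\vartheta)\nabla f)+b_jB\cdot\nabla f=(1+\vartheta)u.$$

Multiplying by $\bar p$ gives $b_j^2\,\mathrm{div}(p\nabla f)=pu$ weakly. Testing over one period against the symmetric extension of $e$ gives (5). The bounds (7) follow from (6) and the bounds on $f_0,u_0$. □

The next lemma handles the coupling between classes, uniformly in the ratios of the multipliers.

**Lemma 11** (Approximate inverse). *For each symmetric 1-Lipschitz $\varphi$, there is a symmetric $v$ with $\mathrm{Lip}\,v\lesssim1$ and*

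$$\Big\|\eta_1v+\sum_{j\ge2}\eta_jR_jv-\varphi\Big\|_\infty\lesssim b^2.$$

*Proof.* Fix a value $\theta$ of $\eta$, and let $K_\theta=\theta_1+\sum_{j\ge2}\theta_jR_j$. As a function of the squared frequency $t$, its Fourier symbol is

$$\kappa(t)=\theta_1+\sum_{j\ge2}\frac{\theta_j}{1+b_j^2t}.$$

The poles are negative, and $\kappa'<0$ on the real line away from them. So $\kappa$ has one simple zero between any two consecutive distinct poles, and one to the left of all poles. By counting degrees, these zeros $-t_l<0$ are all its zeros. The residues of $1/\kappa$ are negative, so

$$\frac1{\kappa(t)}=\frac1{\theta_1}-\sum_l\frac{\gamma_l}{1+t/t_l},\qquad\gamma_l>0.$$

Since $\kappa(0)=1$, we have $\sum_l\gamma_l=1/\theta_1-1$. Thus $M_\theta=K_\theta^{-1}$ is convolution with a radial signed measure of total variation at most $2/\theta_1\lesssim1$.

For two values $\theta,\theta'$ of $\eta$,

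$$(M_\theta-M_{\theta'})\varphi=M_\theta M_{\theta'}\sum_{j\ge2}(\theta_j'-\theta_j)(R_j-1)\varphi,$$

which is uniformly $O(b|\theta-\theta'|)$. Define $v(z)=(M_{\eta(z)}\varphi)(z)$. Then

$$|v(y)-(M_{\eta(z)}\varphi)(y)|\lesssim b|y-z|.$$

This gives $\mathrm{Lip}\,v\lesssim1$. The kernel of $K_{\eta(z)}$ is a probability measure with first moment $O(b)$. Applying it in the variable $y$ and evaluating at $z$ gives $|(K_{\eta(z)}v)(z)-\varphi(z)|\lesssim b^2$. □

### A.3 Proof of Theorem 4

Fix the data and any equilibrium. Put $w_j=W_2(\hat P_j,P_j)$ and

$$\delta=W_\infty(\hat P_1,P_1)+b_1,\qquad\varepsilon=b^2+\sum_{j\ge2}\lambda_j(w_j^2+w_1^2),\qquad\mathcal E=\delta+b^2+\varepsilon b+(\varepsilon b^2)^{(1+\alpha)/2}.$$

By (4), $W_1(Q_1,P_1)\lesssim\delta$. Note that $\delta\lesssim1$.

**Lemma 12** (Energy). *$\int|g-\eta|^2\,dG+\sum_j\lambda_jd_j^2\lesssim\varepsilon$.*

*Proof.* Let $\Theta$ be a $W_2$-optimal map from $P_1$ to $\hat P_1$. For $j\ge2$, couple $Y\sim P_j$ optimally with $X\sim\hat P_j$. Since $p_j\le A^2p_1$, we have $\mathbb E|\Theta Y-X|^2\lesssim w_j^2+w_1^2$. For $j=1$, take $X=\Theta Y$.

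In all cases, $\log a_X\le\log q_j(\Theta Y)+\lambda_j|\Theta Y-X|^2$. Condition 1 gives $\mathbb E\log a_X=\int\log g_j\,dQ_j+\lambda_jd_j^2$. Summing over $j$ and using Gibbs' inequality yields

$$\sum_j\Big(\int\log g_j\,dQ_j+\lambda_jd_j^2\Big)\le\sum_j\int\log\eta_j\,dP_j+C\varepsilon.$$

Subtract $\sum_j\int\log\eta_j\,dQ_j$. Since $\log\eta_j$ is Lipschitz,

$$\int\mathrm{KL}(g\|\eta)\,dG+\sum_j\lambda_jd_j^2\le C\varepsilon+C\sum_j(w_j+d_j).$$

Now $w_j\le\lambda_jw_j^2+1/\lambda_j\lesssim\varepsilon$ for $j\ge2$, and $w_1\le\lambda_2w_1^2+1/\lambda_2\lesssim\varepsilon$. Also $Cd_j\le\lambda_jd_j^2/2+C^2b^2$. Pinsker's inequality finishes the proof. □

For $j\ge2$, let $\xi_j=b_j^2\nabla g_j$ wherever $g_j$ is differentiable. Then $|\xi_j|\le b_j$, and $\xi_j(z)=-g_j(z)(z-x_j(z))$ on $\Gamma$. This field is discontinuous, but convexity controls its average oscillation. Estimates of this type appear in Carlier et al. (2024).

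**Lemma 13** (Oscillation). *For $0<r\lesssim1$ there is a function $o_r\ge0$ with $\int_\Omega o_r\lesssim r$ and the following property. If $y\in\Omega$, $|z-y|\le r$, and $g_j$ is differentiable at $y$ and $z$, then $|\xi_j(z)-\xi_j(y)|\le o_r(y)$.*

*Proof.* The function $\psi=b_j^2g_j+|\cdot|^2/2$ is convex and has Lipschitz constant $O(1)$ on bounded sets. Let $\psi_y\ge0$ be $\psi$ minus its tangent plane at $y$, and put $\rho=2r\sqrt m$. The ball $B(y,2r)$ lies in the convex hull of the points $y\pm\rho\mathbf e_i$. Stepping a distance $r$ from $z$ along $\nabla\psi_y(z)$ therefore gives

$$r|\nabla\psi(z)-\nabla\psi(y)|\le\max_{B(y,2r)}\psi_y\le\sum_i\big[\psi(y+\rho\mathbf e_i)+\psi(y-\rho\mathbf e_i)-2\psi(y)\big].$$

Integrate the $i$-th summand over $y_i\in[0,1]$. It telescopes to two integrals of a first difference of size $O(\rho)$, over intervals of length $\rho$. So the right side has integral $O(r^2)$. Take $o_r$ to be the right side divided by $r$, plus $r$. □

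Put $\sigma_j=Q_j-P_j$, $\sigma=\sum_j\sigma_j$, and

$$\nu=\max_{j\ge2}\ \sup_{\mathrm{Lip}\,v\le1}\int T_jv\,d(\hat P_j-P_j).$$

**Lemma 14** (Linearization). *For $j\ge2$ and symmetric $v$ with $\mathrm{Lip}\,v\le1$,*

$$\Big|\int v\,d\sigma_j+\int\eta_j(T_jv-v)\,d\sigma\Big|\lesssim\mathcal E+\nu.$$

*Proof.* Write $f=T_jv$, $u=f-v$, $\xi=\xi_j$ and $e=g_j-\eta_j$. Lemma 12 gives $d_j^2\lesssim\varepsilon b_j^2$. We also have

$$\int|\xi|\,dG\le d_j,\qquad\int|\xi|^2\,dG\le d_j^2,\qquad dG-\frac{dQ_1}{\eta_1}=\frac{\eta_1-g_1}{\eta_1}\,dG.\tag{8}$$

*Step 1: expand along the transport.* Taylor expansion at $z$, with (7), gives

$$\int f\,d(Q_j-\hat P_j)=-\int\nabla f\cdot\xi\,dG+O(d_j^2/b_j+d_j^{1+\alpha}).$$

The remainder is $O(\mathcal E)$.

*Step 2: pass to the head class.* Let $V=\nabla f/\eta_1$. By (8), Cauchy–Schwarz and Lemma 12,

$$\int\nabla f\cdot\xi\,dG=\int V\cdot\xi\,dQ_1+O(d_j\sqrt\varepsilon).$$

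The remainder is $O(\varepsilon b)$.

*Step 3: replace $Q_1$ by $P_1$.* Take $Z\sim Q_1$, and couple $x_1(Z)$ with $Y\sim P_1$ optimally for $W_\infty$. Since $\eta_1$ is bounded below, Lemma 12 shows that the event $g_1(Z)<\eta_1(Z)/2$ has probability $O(\varepsilon)$. As $|V\cdot\xi|\lesssim b$, this event contributes $O(\varepsilon b)$.

Outside it, (4) gives $|Z-Y|\le r:=C\delta$. By (7) and Lemma 13,

$$|V(Z)\cdot\xi(Z)-V(Y)\cdot\xi(Y)|\lesssim(\delta/b_j+\delta^\alpha)|\xi(Z)|+o_r(Y).$$

We have $\mathbb E|\xi(Z)|\le\min\{b_j,d_j\}$, and $Y$ has a bounded density. The expectation of the right side is thus $O(\delta+\delta^\alpha d_j)$. Since $\delta^\alpha d_j\le\delta^{1+\alpha}+d_j^{1+\alpha}$,

$$\int V\cdot\xi\,dQ_1=\int_\Omega p\,\nabla f\cdot\xi+O(\mathcal E).$$

*Step 4: integrate by parts.* Almost everywhere, $\xi=b_j^2\nabla e+O(b^2)$. By (5),

$$-\int_\Omega p\,\nabla f\cdot\xi=\int\frac{ue}{\eta_1}\,dP_1+O(b^2).$$

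*Step 5: return to $G$.* We have $|u|\lesssim b_j$, $\mathrm{Lip}\,u\lesssim1$, $|e|\le1$ and $\mathrm{Lip}\,e\lesssim1/b_j$. Hence $ue/\eta_1$ has Lipschitz constant $O(1)$, and replacing $P_1$ by $Q_1$ costs $O(\delta)$. By (8), replacing $dQ_1/\eta_1$ by $dG$ then costs $O(b_j\int|e||g_1-\eta_1|\,dG)=O(\varepsilon b)$.

Finally, $Q_j=g_jG$ and $P_j=\eta_j\sum_iP_i$ give $e\,dG=d\sigma_j-\eta_j\,d\sigma$. The five steps together yield

$$\int f\,d(Q_j-\hat P_j)=\int u\,d\sigma_j-\int\eta_ju\,d\sigma+O(\mathcal E).$$

The left side is $\int f\,d\sigma_j+O(\nu)$, and $f-u=v$. □

*Completion of the proof.* For a signed measure of total mass zero, let $\|\cdot\|_*$ be the supremum of its integrals against 1-Lipschitz functions. Given such a function $\varphi$, take $v$ from Lemma 11. Sum Lemma 14 over $j\ge2$ and add $\int v\,d\sigma_1=O(\delta)$. This gives

$$\Big|\int\Big(\eta_1v+\sum_{j\ge2}\eta_jT_jv\Big)\,d\sigma\Big|\lesssim\mathcal E+\nu.$$

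The integrand is the sum of $\varphi$, a function that is uniformly $O(b^2)$, and $\sum_{j\ge2}\eta_j(T_jv-R_jv)$. By (6), the last function has Lipschitz constant $O(b^\alpha)$. Therefore

$$\|\sigma\|_*\le C(\mathcal E+\nu)+Cb^\alpha\|\sigma\|_*.$$

For small $b$, the last term is absorbed. Applying Lemma 14 again, with (7), gives $\|\sigma_j\|_*\lesssim\mathcal E+\nu$ for all $j\ge2$. The same bound holds for $j=1$. It does not depend on the equilibrium, so $\mathrm{Shift}\lesssim\mathcal E+\nu$.

It remains to take expectations. Lemma 9 gives $\mathbb E\varepsilon\lesssim b^2+S$. Since $R_j=\int_0^\infty e^{-t}H_{tb_j^2}\,dt$, Lemma 9 and (6) also give

$$\mathbb E\nu\lesssim\sum_{j\ge2}\big(N_j^{-2/m}/b_j+N_j^{-(1+\alpha)/m}\big)\lesssim Sb+(Sb^2)^{(1+\alpha)/2}.$$

Lemma 8(a) bounds $\mathbb E\delta$, and Jensen's inequality bounds the last term of $\mathcal E$. Substituting $b^2=1/(2\lambda_L)$ proves the theorem. □

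### A.4 Proof of Theorem 6

Write $\lambda=\lambda_j$, $K=\lambda_1/\lambda_j$, $h=N_j^{-1/m}$ and $W=W_1(Q_j,P_j)$.

We use the classical quantization bound. If $\mu$ has at most $M$ atoms, then

$$W_1(\mu,P_j)\gtrsim M^{-1/m}.\tag{9}$$

Indeed, balls of radius $cM^{-1/m}$ around the atoms cover at most half of $P_j$.

The next lemma is a form of the familiar Lipschitz regularity of gradients where a semiconvex function touches a semiconcave one.

**Lemma 15** (Separation). *If $z,z'\in\Gamma$ and $|z-z'|\le g_j(z)/(6\sqrt\lambda)$, then*

$$|x_j(z)-x_j(z')|\le8LK|z-z'|/g_j(z)^2.$$

*Proof.* Put $x=x_j(z)$, $x'=x_j(z')$, $t=|z-z'|$ and $D=2\lambda|x-x'|$. The function

$$\Phi=1-k_{x'}-\sum_{i\ne j}k_{x_i(z)}$$

is nonnegative on $\mathbb R^m$, and (3) gives $\nabla^2\Phi\preceq2L\lambda_1I$. Hence $|\nabla\Phi|^2\le4L\lambda_1\Phi$.

Since $\sum_ik_{x_i(z)}$ attains its maximum $1$ at $z$, the functions $\Phi$ and $k_x-k_{x'}$ have the same value and gradient at $z$. Write $k_x-k_{x'}=k_x(1-e^{-\ell})$. Here $\ell=\log(k_x/k_{x'})$ is affine, $|\nabla\ell|=D$, and $\ell(z')\le0\le\ell(z)$. So $\Phi(z)\le\ell(z)\le Dt$.

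By (3), $k_{x'}(z)\ge g_j(z)-2\sqrt\lambda\,t$. Therefore, at $z$,

$$|\nabla\Phi|=\big|k_{x'}\nabla\ell+(1-e^{-\ell})\nabla k_x\big|\ge(g_j(z)-3\sqrt\lambda\,t)D\ge g_j(z)D/2.$$

Combining these inequalities gives $D\le16L\lambda_1t/g_j(z)^2$. □

*Large multipliers.* By (4) and (9), $W\ge ch-\sqrt{L/\lambda}$. This proves the theorem when $\lambda\ge C_1h^{-2}$, for a suitable constant $C_1$. Assume from now on that $\lambda\le C_1h^{-2}$.

*Isolated instances.* Call an instance of class $j$ *isolated* if no other instance of that class lies within distance $\rho h$. For a small constant $\rho$, each instance fails to be isolated with probability at most $1/200$. By Markov's inequality, at least half are isolated with probability at least $0.99$. The rest of the argument is deterministic.

*Clusters.* Define

$$\omega(z)=\sqrt{\log(1/g_j(z))}=\min_x\sqrt{\log(1/a_x)+\lambda|z-x|^2}.$$

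This function is $\sqrt\lambda$-Lipschitz, and $Q_j=g_jG$ gives $Q_j(\omega\ge t)\le Le^{-t^2}$. Let $t_0>1$ be a large constant, fixed below, and put $\epsilon_0=Le^{-(t_0-1)^2}$. For each isolated $x$, set

$$U_x=\{z\in\Gamma:x_j(z)=x,\ \omega(z)\le t_0+2\}.$$

Take $r=c_0h/K$, with $c_0>0$ small depending on $t_0$. Then $\sqrt\lambda\,r\le1$. By Lemma 15, every $z'\in\Gamma$ within distance $4r$ of $U_x$ has $x_j(z')=x$. In particular, the open $2r$-neighborhoods of the sets $U_x$ are disjoint.

*Empty corridors.* Define

$$V_x=\{y\in\Omega:r<\mathrm{dist}(y,U_x)<2r,\ \omega(y)\le t_0+1\}.$$

Suppose $z'\in\Gamma$ were within distance $r$ of some $y\in V_x$. Then $x_j(z')=x$ and $\omega(z')\le t_0+2$, so $z'\in U_x$, a contradiction. Testing $P_j-Q_j$ against $\mathrm{dist}(\cdot,\Gamma)$ therefore gives

$$\sum_x|V_x|\lesssim W/r.\tag{10}$$

Let $\mathrm{clip}$ denote truncation to $[0,1]$. Testing against $\mathrm{clip}(\omega-t_0+1)$ gives

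$$|\{\omega\ge t_0\}\cap\Omega|\lesssim\epsilon_0+\sqrt\lambda\,W.\tag{11}$$

*Isoperimetry.* Define the disjointly supported cutoffs

$$\zeta_x=\mathrm{clip}(t_0+1-\omega)\cdot\mathrm{clip}\big(2-\mathrm{dist}(\cdot,U_x)/r\big),$$

with $\zeta_x=0$ if $U_x$ is empty. By (10), (11) and $\lambda\le\min\{r^{-2},C_1h^{-2}\}$,

$$\sum_x\int_\Omega(\zeta_x+|\nabla\zeta_x|)\lesssim1+W/r^2+\epsilon_0/h.\tag{12}$$

We may assume $W\le r/8$, since otherwise the theorem holds. Let $(Z,Y)$ be a $W_1$-optimal coupling of $Q_j$ and $P_j$, and set

$$\mu_x=\Pr\big(x_j(Z)=x,\ \omega(Z)\le t_0-1,\ |Z-Y|\le r\big)\le1/N_j.$$

On this event $\zeta_x(Y)=1$, so $|\{\zeta_x=1\}\cap\Omega|\ge\mu_x/A$. If $\epsilon_0\le1/8$, the sum over isolated instances satisfies $\sum_x\mu_x\ge1/2-\epsilon_0-W/r\ge1/4$. Hence

$$\sum_x\|\zeta_x\|_{L^{m/(m-1)}(\Omega)}\gtrsim\sum_x\mu_x^{1-1/m}\ge\frac1{4h}.\tag{13}$$

Lemma 8(d), (12) and (13) give $1/h\le C(1+W/r^2+\epsilon_0/h)$, with $C$ independent of $t_0$. Choose $t_0$ so that $\epsilon_0\le1/8$ and $C\epsilon_0\le1/4$, and take $N_j$ large enough that $Ch\le1/4$. Then $W\gtrsim r^2/h\gtrsim h/K^2$. □

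### A.5 Proof of Proposition 7

The first claim is (9). The $sN_j$ sampled examples are conditionally independent points of $\Omega$ with average law $Q_j$. Convexity of $W_1$ gives the lower inequality. Lemma 9 with $\tau=0$ and the triangle inequality give the upper one. □
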